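# Semidefinite metrics in customized proximal point algorithms: the four regimes of the $O(1/t)$ estimate for fully coupled problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(1/t)$ estimate of Gu, He and Yuan for customized proximal point algorithms measures the initial error in a seminorm $\|\cdot\|_H$, so errors in $\ker H$ cost nothing. We determine the seminorms for which any splitting method can have such an estimate. We consider $K$ convex blocks that are fully coupled by a fixed linear relation, estimates that are uniform in the number of columns of the variables, and methods that make $t$ block proximal calls with matrix, possibly nonsymmetric, parameters. The smallest weight that must remain on $\ker H$ is $0$, $\exp(-e^{\Theta(t)})$, $e^{-\Theta(t)}$ or $\Theta(1/t)$. An algebraic test on $\ker H$ decides which, and all four cases occur with three blocks. The lower bounds cover adaptive and randomized methods. We also find the least possible rank of $H$. For linear constraints with one column per block it is given by a matroid formula. For a skew Cauchy coupling, allowing an exponentially small remainder lowers it from at least $\lfloor K/2\rfloor$ to one.

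**Keywords.** Proximal point algorithm, semidefinite metric, essential coordinates, splitting methods, lower complexity bounds, minimal lifting.

## 1 Introduction

Let $l=n_1+\dots+n_K$, and let $\mathcal W$ be an $l$-dimensional subspace of $\mathbb R^l\times\mathbb R^l$ such that $x^Ty=0$ for all $w=(x,y)\in\mathcal W$. We split $x$ and $y$ into blocks of sizes $n_i$ and put $w_i=(x_i,y_i)$. To discuss dimension-free estimates we allow matrix variables: $\mathcal W^D$ is the space of matrices with $D$ columns, each in $\mathcal W$, with the Frobenius inner product. Given closed proper convex functions $\theta_i$ on $\mathbb R^{n_i\times D}$, we consider the problem

$$\text{find } w^*\in\mathcal W^D \text{ such that } y_i^*\in\partial\theta_i(x_i^*),\quad i=1,\dots,K. \tag{1.1}$$

A solution is assumed to exist, and we write $\theta(x)=\sum_i\theta_i(x_i)$. Translating and tilting the $\theta_i$ reduces an affine coupling $w^0+\mathcal W^D$ with initial point $w^0$ to (1.1) with initial point $0$.

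Throughout, the problem is assumed to be **fully coupled**: for each $i$, the map $w\mapsto w_i$ takes $\mathcal W$ onto $\mathbb R^{2n_i}$. Two families of models are of interest.

1). The separable convex program

$$\min\Big\{\sum_i\theta_i(x_i)\ \Big|\ \sum_iA_ix_i=b\Big\}. \tag{1.2}$$

Here $A=(A_1,\dots,A_K)$ and $\mathcal W=\ker A\times\operatorname{range}A^T$, so $y=A^T\lambda$. Full coupling means that each $A_i$ has full column rank and that its range lies in the sum of the other ranges.

2). The mixed variational inequality with a skew-symmetric matrix $S$,

$$\theta(x)-\theta(x^*)+\langle x-x^*,Sx^*\rangle\ge0\quad\forall x. \tag{1.3}$$

Here $\mathcal W=\{(x,-Sx)\}$. The bilinear saddle-point problem is a two-block instance, which is fully coupled when its matrix is invertible.

The accuracy of a point $\bar x$ is measured by

$$\operatorname{gap}(\bar x;w)=\theta(\bar x)-\theta(x)-\langle y,\bar x-x\rangle,\qquad w\in\mathcal W^D,\ \theta(x)<\infty .$$

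Gu, He and Yuan [9] derive many splitting methods for these models from the proximal point algorithm (PPA) by customizing its metric $H$. For the average of $k+1$ iterates with relaxation factor $\gamma$, their Theorem 11.4 gives

$$\operatorname{gap}(\bar x;w)\le\frac{\|w\|_H^2}{2\gamma(k+1)}. \tag{1.4}$$

Their $H$ need only be positive semidefinite. It sees the *essential* coordinates and ignores the *intermediate* ones. For two blocks they obtain an $H$ that ignores half of $\mathcal W$, whereas their $K$-block metrics are positive definite on $\mathcal W$. We ask how much can be ignored, by any method. Earlier work bears on this question in three ways.

1). Semidefinite metrics have been studied further by Bredies, Chenchene, Lorenz and Naldi [2], by Sun, Yuan, Zhang and Zhao [20], and by Li, Rockafellar and Sun [12]. They give sufficient conditions for the convergence and rates of particular iterations.

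2). Ryu [17] and Malitsky and Tam [13] show that a linear fixed-point scheme for a sum of $K$ monotone operators, using each resolvent once, must store $K-1$ vectors. See [14] for extensions and [3, 4] for schemes attaining this number. These lower bounds restrict the form of the method.

3). Gu and Yang [10] find the sharp ergodic constant of the relaxed PPA with a definite metric. Woodworth and Srebro [21] prove that the order $1/t$ is optimal for proximal oracles. Chen et al. [5] give an exact residual bound for linear-span accelerations of linearized ADMM. These results concern the decay in $t$ for a given measure of the initial error.

To state our results, we define a **call** as follows. The method chooses a block $i$, a point $p$, and a linear map $R$ on $\mathbb R^{n_i\times D}$ with positive definite symmetric part. It receives the unique $\tilde x$ with $p-R\tilde x\in\partial\theta_i(\tilde x)$, together with $\theta_i(\tilde x)$. Nonsymmetric parameters are proposed in the conclusions of [9]. A **method** makes at most $t$ calls and returns $\bar x$. Its choices are arbitrary Borel functions of earlier answers and a random seed.

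Fix a positive semidefinite operator $H$ on $\mathcal W$, acting column by column on $\mathcal W^D$. We consider two estimates:

$$\mathbb E\operatorname{gap}(\bar x;w)\le\frac Ct\|w\|_H^2+\varepsilon\|w\|^2\quad\text{for all } w; \tag{U}$$

$$\mathbb E\operatorname{gap}(\bar x;w)\le\frac Ct\big(\|w^*\|_H^2+\|w-w^*\|^2\big)+\varepsilon\|w^*\|^2\quad\text{for all } w \text{ and all solutions } w^*. \tag{S}$$

With $\varepsilon=0$, the uniform estimate (U) has the form (1.4). The estimate (S) uses $H$ only for the initial distance to a solution. Let $\varepsilon_U(t,C)$ and $\varepsilon_S(t,C)$ be the infima of those $\varepsilon\ge0$ for which, for every $D$, some method satisfies the estimate on all instances.

These quantities are governed by $\mathcal N=\ker H$. If $\langle x_i,y_i\rangle\le0$ on a subspace $\mathcal M\subseteq\mathcal W$, an **elimination** by block $i$ replaces $\mathcal M$ with the subspace $\{w\in\mathcal M:\langle x_i,y_i\rangle=0\}$. The elimination is **strict** if $w_i=0$ on the new subspace. We say that $\mathcal N$ has

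- **type I** if strict eliminations reduce it to $\{0\}$;
- **type II** if eliminations reduce it to $\{0\}$, but it is not of type I;
- **type III** if it is of neither type, but $\sum_is_i\langle x_i,y_i\rangle$ is negative definite on $\mathcal N$ for some $s\in\mathbb R^K$;
- **type IV** otherwise.

The **reversed type** is defined in the same way, with $-\langle x_i,y_i\rangle$ in place of $\langle x_i,y_i\rangle$.

**Theorem 1.1.** *Let $\mathcal W$ be fully coupled. For each sufficiently large $C$, the following holds as $t\to\infty$, with constants depending only on $\mathcal W$, $H$ and $C$.*

| Type of $\ker H$ | I | II | III | IV |
|---|---|---|---|---|
| $\varepsilon_S(t,C)$ | $0$, attained | $\exp(-e^{\Theta(t)})$ | $e^{-\Theta(t)}$ | $\Theta(1/t)$ |

*The same table gives $\varepsilon_U(t,C)$ when it is read at the larger of the type and the reversed type. The lower bounds hold for every $C>0$. Outside the first column, the infimum is positive for every $t$ and $C$.*

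The upper bounds come from deterministic methods whose parameters $R$ are $n_i\times n_i$ matrices. When $n_i=1$, their calls are ordinary proximal steps.

Let $\rho_0$ be the least rank of an $H$ for which (S) can be achieved with $\varepsilon=0$, for some $t$ and $C$. Let $\rho_1$ be the least rank for which $\varepsilon_S(t,C)=o(1/t)$ for some $C$. These numbers count the essential coordinates that no method can do without.

**Theorem 1.2.** *(a) For a fully coupled program (1.2),*

$$\rho_1=l+\operatorname{rank}A-\max_{s\in\mathbb R^K}\operatorname{rank}\begin{pmatrix}A_1&\cdots&A_K\\ s_1A_1&\cdots&s_KA_K\end{pmatrix}.$$

*(b) If, in addition, every $A_i$ is a single column, and $A_{\mathcal I}$ consists of the columns indexed by $\mathcal I$, then*

$$\rho_0=\rho_1=\operatorname{rank}A+\max_{\mathcal I\subseteq\{1,\dots,K\}}\big(|\mathcal I|-2\operatorname{rank}A_{\mathcal I}\big).$$

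*(c) For (1.3) with $K\ge2$, all $n_i=1$, and $S_{ik}=1/(i-k)$ for $i\ne k$, we have $\rho_1=1$ and $\rho_0\ge\lfloor K/2\rfloor$.*

Several ideas in the proofs are borrowed. The hard functions are randomly rotated maxima of affine functions, in the manner of Nemirovski [15] and of [21]. Semidefinite duality between estimates and worst cases is familiar from performance estimation [6, 7]. Elimination is a coordinatewise form of facial reduction [1], and the iterated square roots in type II recall Sturm's error bounds [19].

Section 2 collects preliminaries. Section 3 presents a PPA with a moving metric, and Section 4 customizes it to each type. The upper and lower bounds of Theorem 1.1 are proved in Sections 5 and 6. Section 7 gives examples and proves Theorem 1.2, and Section 8 concludes.

## 2 Preliminaries

### 2.1 The coupling forms

For a symmetric operator $M$, write $M[w]=\langle w,Mw\rangle$. Define symmetric operators $B_i$ on $\mathcal W$ by $B_i[w]=2\langle x_i,y_i\rangle$, and put $B(s)=\sum_is_iB_i$.

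**Lemma 2.1.** *We have $\sum_iB_i=0$, $\|B_i\|\le1$ and $\operatorname{tr}B_i=0$. Each form $B_i[\cdot]$ takes both signs, and $B_iw=0$ if and only if $w_i=0$.*

*Proof.* The first two claims are immediate, and the last two follow from full coupling. For the trace, let $J_i$ be the map on $\mathbb R^{2l}$ that swaps $x_i$ with $y_i$ and sets the other blocks to zero. Then $J=\sum_iJ_i$ is an orthogonal involution that commutes with $J_i$ and maps $\mathcal W$ onto $\mathcal W^\perp$. So the compressions of $J_i$ to $\mathcal W$ and to $\mathcal W^\perp$ have equal traces. These traces add up to $\operatorname{tr}J_i=0$, and the first compression is $B_i$. □

An elimination is *proper* if it lowers the dimension. An elimination that is available on a subspace is available on every smaller one, and it stays strict if it was strict. Hence types I and II can be recognized by performing proper eliminations in any order. Each block is used at most once.

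We use Finsler's lemma in the following form: if $G\succeq0$ and $M$ is positive definite on $\ker G$, then $G+aM\succ0$ for all small $a>0$.

### 2.2 Staircases

A **staircase** of length $n$ from $G_0\succeq0$ is a sequence of blocks $i_j$ and weights $a_j\ge0$ such that

$$G_j:=G_{j-1}-a_jB_{i_j}\succeq0,\qquad j=1,\dots,n.$$

Its **totals** are $s_i=\sum_{j:i_j=i}a_j$, so $G_n=G_0-B(s)$. A staircase remains one if a positive semidefinite operator is added to $G_0$, or if $G_0$ and all the weights are multiplied by the same positive number.

**Lemma 2.2.** *Let $d\in\mathbb R^K_+$ and $\eta>0$. If $G\succeq\eta I$ and $G-B(d)\succeq\eta I$, then there is a staircase from $G$ with totals $d$ and length at most $K\lceil\|d\|_1/\eta\rceil$.*

*Proof.* Make $k=\lceil\|d\|_1/\eta\rceil$ sweeps through the blocks with weights $d_i/k$. Every operator obtained is within distance $\|d\|_1/k\le\eta$ of a convex combination of $G$ and $G-B(d)$. □

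## 3 Conceptual algorithmic framework

We first attach a proximal parameter to each step of a staircase. For a square matrix $R$ with $R_s=(R+R^T)/2\succ0$, put $|z|_R^2=\langle z,R_s^{-1}z\rangle$. Expanding the squares gives

$$2\langle x,y\rangle=\tfrac12|Rx+y|_R^2-\tfrac12|R^Tx-y|_R^2. \tag{3.1}$$

**Lemma 3.1.** *If $a>0$, $G\succeq0$ and $G-aB_i\succeq0$, then there is an $n_i\times n_i$ matrix $R$ with $R_s\succ0$ such that*

$$G[w]\ge\frac a2|Rx_i+y_i|_R^2\qquad\forall w\in\mathcal W. \tag{3.2}$$

*Proof.* On $\mathbb R^{2n_i}$ define the quadratic forms $N[z]=\min\{G[w]:w_i=z\}$ and $J[(x,y)]=2\langle x,y\rangle$. By hypothesis, $N\succeq0$ and $N-aJ\succeq0$. The sum of these two operators is positive definite, because a common null vector satisfies $Jz=0$.

We can therefore diagonalize $N$ and $J$ simultaneously. This gives a decomposition $\mathbb R^{2n_i}=E_+\oplus E_-$ that is orthogonal for both forms, with $\pm J$ positive definite on $E_\pm$. Both summands have dimension $n_i$. Hence $E_-=\{(x,-Rx)\}$ for some $R$ with $R_s\succ0$, and its $J$-orthogonal complement is $E_+=\{(x,R^Tx)\}$.

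Write $w_i=z_++z_-$. The map $(x,y)\mapsto Rx+y$ vanishes on $E_-$, so (3.1) gives

$$G[w]\ge N[w_i]\ge N[z_+]\ge aJ[z_+]=\frac a2|Rx_i+y_i|_R^2.\qquad\square$$

**Algorithm 3.1. The PPA along a staircase.**

Take a staircase, with its zero steps deleted, and a point $w^0\in\mathcal W^D$. For $j=1,\dots,n$, put $i=i_j$ and choose $R$ by applying Lemma 3.1 to $G_{j-1}$ and $a_j$.

1. **PPA step.** With one call, find $\tilde x^j$ such that
$$\tilde y^j:=y_i^{j-1}-R(\tilde x^j-x_i^{j-1})\in\partial\theta_i(\tilde x^j).$$
2. **Correction step.** Let $w^j$ minimize over $\mathcal W^D$ the quadratic function
$$q_j(w)=G_{j-1}[w-w^{j-1}]-2a_j\langle x_i-\tilde x^j,y_i-\tilde y^j\rangle .$$

**Remark 3.2.** The correction step is well defined. The PPA step gives

$$R(x_i-\tilde x^j)+y_i-\tilde y^j=R(x_i-x_i^{j-1})+y_i-y_i^{j-1},$$

so $q_j\ge0$ by (3.1) and (3.2). A nonnegative quadratic function attains its minimum. Since the quadratic part of $q_j$ is $G_j$, we also have $q_j(w)\ge G_j[w-w^j]$. That is,

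$$2a_j\langle x_i-\tilde x^j,y_i-\tilde y^j\rangle\le G_{j-1}[w-w^{j-1}]-G_j[w-w^j]\qquad\forall w\in\mathcal W^D. \tag{3.3}$$

## 4 Customized staircases

We now construct short staircases that lead from $H+\varepsilon I$ to a uniformly positive definite metric.

**Proposition 4.1.** *There are $\eta,c>0$ such that, for every large integer $N$, some staircase of length at most $N$ leads from $H+\varepsilon_NI$ to an operator $\succeq\eta I$. Here*

$$\varepsilon_N=0,\qquad\exp(-e^{cN}),\qquad e^{-cN},\qquad 1$$

*for types I, II, III and IV, respectively.*

For type IV the empty staircase suffices. The other types are treated below.

### 4.1 Type I

Let $G\succeq0$, and suppose that a strict elimination by block $i$ reduces $\ker G$ to $\mathcal M$. Both $G$ and $B_i$ annihilate $\mathcal M$, and $-B_i$ is positive definite on $\ker G\cap\mathcal M^\perp$. By Finsler's lemma on $\mathcal M^\perp$, the operator $G-aB_i$ is positive semidefinite with kernel $\mathcal M$ for small $a>0$. Starting from $H$, at most $K$ such steps give a positive definite operator.

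### 4.2 Type II

Let eliminations by $i_1,\dots,i_r$ produce $\mathcal N=\mathcal N_0\supset\dots\supset\mathcal N_r=\{0\}$. Decompose $w=z_0+\dots+z_r$ with $z_0\in\mathcal N^\perp$ and $z_k\in\mathcal N_{k-1}\cap\mathcal N_k^\perp$. Put $p_k=z_0+\dots+z_{k-1}$.

On $\mathcal N_{k-1}$, the form $-B_{i_k}$ is positive semidefinite with null space $\mathcal N_k$. Expanding it at $w=(w-p_k)+p_k$, we find $\kappa>0$ such that

$$H[w]\ge\kappa\|z_0\|^2,\qquad-B_{i_k}[w]\ge\kappa\|z_k\|^2-3\|p_k\|\|w\|.$$

For $\sigma\in(0,1)$ take $a_k=\sigma^{1-3^{-k}}$. Then $1=a_0>a_1>\dots>a_r$, and $a_k^2/a_{k-1}=\sigma^{1+3^{-k}}$. Young's inequality gives

$$3a_k\|p_k\|\|w\|\le\frac{\kappa}{2r}a_{k-1}\|p_k\|^2+\frac{9r}{2\kappa}\sigma^{1+3^{-k}}\|w\|^2 .$$

Also $a_{k-1}\|p_k\|^2\le\sum_{m<k}a_m\|z_m\|^2$. For small $\sigma$ and every $j\le r$, it follows that

$$\Big(H+\sigma I-\sum_{k=1}^ja_kB_{i_k}\Big)[w]\ge\frac\kappa2\sum_{k=0}^ja_k\|z_k\|^2 .$$

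Put $\nu=3^{-r}/2$. We have shown that, for all $\sigma$ up to some $\sigma_0>0$, a staircase of length $r$ leads from $H+\sigma I$ to an operator $\succeq\sigma^{1-\nu}I$. Take $\sigma=\sqrt\varepsilon$ and multiply this staircase by $\sqrt\varepsilon$. It then leads

$$\text{from }\ \sqrt\varepsilon\,H+\varepsilon I\ \text{ to an operator }\succeq\varepsilon^{1-\nu/2}I. \tag{4.1}$$

Choose $\eta>0$ with $\sqrt\eta\le\min\{\sigma_0,1/2\}$ and $\eta^{\nu/4}\le1/2$. Starting from $H+\delta_0I$, apply (4.1) successively with $\varepsilon=\delta_k:=\delta_0^{(1-\nu/2)^k}$, for as long as $\delta_k\le\eta$.

Phase $k$ uses up the part $\sqrt{\delta_k}\,H$ of $H$. Since $\sqrt{\delta_k/\delta_{k+1}}=\delta_k^{\nu/4}\le1/2$, these parts add up to at most $2\sqrt\eta\,H\preceq H$. The phases therefore join into one staircase. It reaches an operator $\succeq\eta I$ after $O(\log\log(1/\delta_0))$ steps.

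### 4.3 Type III

Let $B(s)$ be negative definite on $\mathcal N$. Adding a multiple of $\mathbf 1$ to $s$ does not change $B(s)$, so we may take $s\ge0$. After scaling $s$, Finsler's lemma gives $H-B(s)\succeq\eta I$ for some $\eta>0$. Thus

$$H+\varepsilon I-\tau B(s)\succeq(\varepsilon+\tau\eta)I,\qquad0\le\tau\le1.$$

Let $k=\lceil\log_2(1/\varepsilon)\rceil$. By Lemma 2.2, we can pass from $\tau=0$ to $\tau=2^{-k}$ in at most $K\lceil\|s\|_1\rceil$ steps. Each subsequent doubling of $\tau$ takes at most $K\lceil\|s\|_1/\eta\rceil$ steps. We reach $\tau=1$ in $O(\log(1/\varepsilon))$ steps. This proves Proposition 4.1. □

## 5 The $O(1/t)$ convergence rate

**Lemma 5.1.** *Algorithm 3.1 has the following properties.*

*(a) For every solution $w^*$, we have $G_n[w^*-w^n]\le G_0[w^*-w^0]$.*

*(b) If all totals equal $1$ and $\bar x_i=\sum_{j:i_j=i}a_j\tilde x^j$, then $\operatorname{gap}(\bar x;w)\le\frac12G_0[w-w^0]$ for all $w$.*

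*Proof.* At a solution, the left side of (3.3) is nonnegative by monotonicity of $\partial\theta_i$. This gives (a). For (b), the subgradient inequality gives

$$\theta_i(\tilde x^j)-\theta_i(x_i)-\langle y_i,\tilde x^j-x_i\rangle\le\langle x_i-\tilde x^j,y_i-\tilde y^j\rangle,\qquad i=i_j.$$

Multiply by $a_j$, apply (3.3), sum over $j$, and use convexity. □

*Proof of the upper bounds in Theorem 1.1.* For (S), run Algorithm 3.1 from $0$ along the staircase of Proposition 4.1 with $N=\lfloor t/2\rfloor$. By Lemma 5.1(a), its last point $\hat w$ satisfies

$$\|\hat w-w^*\|^2\le\eta^{-1}\big(\|w^*\|_H^2+\varepsilon_N\|w^*\|^2\big). \tag{5.1}$$

Restart from $\hat w$ with $G_0=(K/k)I$, where $k=\lfloor t/(2K)\rfloor$, and make $k$ sweeps with all weights equal to $1/k$. This is a staircase by Lemma 2.1. Lemma 5.1(b) gives

$$\operatorname{gap}(\bar x;w)\le\frac K{2k}\|w-\hat w\|^2\le\frac Kk\big(\|w-w^*\|^2+\|\hat w-w^*\|^2\big).$$

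Together with (5.1), this is (S) with $\varepsilon=O(\varepsilon_N/t)$.

For (U), note that Section 4 applies equally to the operators $-B_i$, with the reversed type. Take the larger of the two values of $\varepsilon_N$ and the smaller of the two values of $\eta$, and put $G=H+\varepsilon_NI$. We obtain two staircases of length at most $N$:

- one from $G$ to $G-B(s^-)\succeq\eta I$, with totals $s^-$;
- one from $G+B(s^+)\succeq\eta I$ to $G$, with totals $s^+$, obtained by reversing the staircase for the $-B_i$.

All operators on these staircases have trace $\operatorname{tr}G\le\operatorname{tr}H+l$. Since $B_i\ne0$, all the weights are bounded by a constant $c_1>0$.

Put $T=2c_1N$ and $d=T\mathbf 1-s^--s^+\ge0$. Then $G-B(s^-)-B(d)=G+B(s^+)$, so Lemma 2.2 joins the two staircases. The result has totals $T\mathbf 1$ and length at most $c_2N$ for a constant $c_2$. Take $N=\lfloor t/c_2\rfloor$ and divide the staircase by $T$. Lemma 5.1(b) gives $\operatorname{gap}(\bar x;w)\le G[w]/(2T)$, which is (U) with $\varepsilon=O(\varepsilon_N/t)$. □

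## 6 The lower bounds

We show that an estimate for any method forces a staircase to exist, and then we bound the length of staircases.

Each call of a method can be placed in its own sweep through all the blocks, with the other answers discarded. We may therefore assume that the method makes $n=Kt$ calls in the fixed cyclic order $i_1,\dots,i_n$.

Call $G\succeq0$ **U-attainable** if, for every $D$, some such method satisfies $\mathbb E\operatorname{gap}(\bar x;w)\le\frac12G[w]$ on all instances and for all $w$. Call it **S-attainable** if this is required only when $w$ is a solution.

### 6.1 The hard instances

For operators $\Gamma_1,\dots,\Gamma_n\succeq0$ on $\mathcal W$, put

$$\varphi_j=\frac12\sum_{k\ge j}\langle B_{i_j},\Gamma_k\rangle,\qquad\Phi=\sum_{i=1}^K\ \min_{j:\,i_j=i}\varphi_j .$$

**Lemma 6.1.** *If $G$ is U-attainable, then $2\Phi\le\sum_j\langle G,\Gamma_j\rangle$. The same holds if $G$ is S-attainable and all $\varphi_j\ge0$.*

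*Proof.* In the second case we may assume that all $\varphi_j>0$. Indeed, choose $\Gamma_n',\dots,\Gamma_1'$ successively, with $\Gamma_j'$ a large multiple of $vv^T$ for some $v$ satisfying $B_{i_j}[v]>0$. All the $\varphi_j$ of $\Gamma'$ are then positive. We can treat $\Gamma+\tau\Gamma'$ and let $\tau\downarrow0$.

*The instance.* Let $X_i$ and $Y_i$ be the maps $w\mapsto x_i$ and $w\mapsto y_i$. Write $\Gamma_j=W_jW_j^T$, where $W_j$ has $l$ columns in $\mathcal W$. Fix $\delta>0$, and fix $u\in\mathcal W$ with $X_iu\ne0$ for all $i$.

Choose $nl+1$ orthonormal rows in $\mathbb R^D$ uniformly at random. Group them into $l\times D$ matrices $E_1,\dots,E_n$ and one row $e$. Put

$$w^{<j}=\sum_{k<j}W_kE_k,\qquad w=w^{<n+1}+\delta ue,$$

$$\mu_i=\min_{j:\,i_j=i}(\varphi_j+j\delta)+\delta^2\langle X_iu,Y_iu\rangle .$$

The norm of $w$ depends neither on the random rows nor on $D$. Fix $\varrho>\|w\|$. Let $\theta_i$ be $+\infty$ outside the ball $\|x\|\le\varrho$. On this ball, let it be the maximum of the affine functions

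$$f_j(x)=\langle Y_iw^{<j},x\rangle-j\delta\qquad(j\text{ such that } i_j=i),$$

$$g_i(x)=\langle Y_iw^{<n+1}-MX_iue,\,x\rangle-(n+1)\delta,$$

where $M$ is chosen below. In the second case we also include $h_i(x)=\langle Y_iw,x\rangle-\mu_i$, and we take $\delta$ so small that $\mu_i\ge(n+1)\delta$.

By orthonormality,

$$\langle Y_iw,X_iw\rangle-f_j(X_iw)=\varphi_j+j\delta+\delta^2\langle X_iu,Y_iu\rangle,$$

$$\langle Y_iw,X_iw\rangle-g_i(X_iw)=M\delta\|X_iu\|^2+(n+1)\delta+\delta^2\langle X_iu,Y_iu\rangle .$$

Choose $M$, independently of $D$, so that the last expression is at least $\mu_i$ for all $i$. Then

$$\theta_i(X_iw)=\langle Y_iw,X_iw\rangle-\mu_i. \tag{6.1}$$

In the second case $h_i$ is active at $X_iw$, so $w$ is a solution.

In the first case a solution also exists. The relation $x\mapsto\{-y:(x,y)\in\mathcal W^D\}$ is maximal monotone, and its domain contains $0$, which is interior to the domain of $\partial\theta$. Its sum with $\partial\theta$ is therefore maximal monotone [16]. The sum has bounded domain, so it is surjective.

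*What the method sees.* Consider an auxiliary run in which call $j$ is answered using only the ball and the pieces $f_k$ with $k\le j$ and $i_k=i_j$. Its answer $\tilde x^j$ has norm at most $\varrho$, and it depends only on the seed and on $E_1,\dots,E_{j-1}$. Given these, each remaining row $v$ is uniform on the unit sphere of a subspace of dimension at least $D-nl$. Hence

$$\mathbb E\|\tilde x^jv^T\|^2\le\frac{\varrho^2}{D-nl}. \tag{6.2}$$

Compare an omitted piece of $\theta_{i_j}$ with $f_j$. Its constant term is smaller by at least $\delta$. The difference of the two slopes is bounded independently of $D$, and its rows lie in the span of the rows of $E_j,\dots,E_n,e$. By (6.2), with probability tending to one as $D\to\infty$, no omitted piece exceeds $f_j$ at $\tilde x^j$, for any $j$.

On this event, the truncated function is a minorant of $\theta_{i_j}$ that agrees with it at $\tilde x^j$. Its subgradients there are subgradients of $\theta_{i_j}$. Answers are unique, so by induction on $j$ the true run coincides with the auxiliary run.

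*The output.* The auxiliary output $\bar x$ is determined by the seed and $E_1,\dots,E_n$. If some $\|\bar x_i\|>\varrho$, the gap is infinite. Otherwise, the argument for (6.2) applies with $v=e$. Outside an event of vanishing probability it gives

$$\theta_i(\bar x_i)-\langle Y_iw,\bar x_i\rangle\ge g_i(\bar x_i)-\langle Y_iw,\bar x_i\rangle\ge-(n+2)\delta .$$

Since $\sum_i\langle X_iu,Y_iu\rangle=0$, we have $\sum_i\mu_i\ge\Phi$. By (6.1), with probability tending to one,

$$\operatorname{gap}(\bar x;w)\ge\Phi-K(n+2)\delta .$$

On the remaining event, the gap is bounded below by a constant independent of $D$.

Finally, $G[w]=\sum_j\langle G,\Gamma_j\rangle+\delta^2G[u]$. Average the assumed estimate over the random rows, let $D\to\infty$, and then let $\delta\downarrow0$. □

**Lemma 6.2.** *Let $\delta>0$. If $G$ is S-attainable, there is a staircase of length $n$ from $G+\delta I$ with all totals at least $1$. If $G$ is U-attainable, there is one with all totals equal to $1$.*

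*Proof.* Let $\mathcal A$ be the convex set of weights $a\in\mathbb R^n_+$ with the stated totals. Let $\Gamma$ range over the compact convex set given by $\Gamma_j\succeq0$ and $\sum_j\operatorname{tr}\Gamma_j=1$. Consider the biaffine function

$$\psi(a,\Gamma)=\sum_j\Big\langle\Gamma_j,\ G-\sum_{k\le j}a_kB_{i_k}\Big\rangle=\sum_j\langle G,\Gamma_j\rangle-2\sum_ja_j\varphi_j .$$

In the S-attainable case, $\sup_a\psi=+\infty$ if some $\varphi_j<0$. In all other cases, $\sup_a\psi=\sum_j\langle G,\Gamma_j\rangle-2\Phi\ge0$ by Lemma 6.1.

Since one of the two sets is compact, Sion's minimax theorem [18] gives $\sup_a\min_\Gamma\psi\ge0$. The inner minimum is the least eigenvalue among the operators $G-\sum_{k\le j}a_kB_{i_k}$. For some $a\in\mathcal A$, it is therefore at least $-\delta$. □

### 6.2 The length of a staircase

**Lemma 6.3.** *There is $b>0$, depending only on $\mathcal W$ and $\mathcal N$, with the following property. Suppose that a staircase of length $n$ from $\alpha H+\varepsilon I$ has all totals at least $1$, where $\alpha\ge0$ and $\varepsilon>0$. Put $\Lambda=\alpha\operatorname{tr}H+\varepsilon l$.*

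*(a) If $\mathcal N$ is not of type I, then $\varepsilon\ge(1+2\sqrt\Lambda/b)^{-2^{n+1}}$.*

*(b) If $\mathcal N$ is of type III, then $\varepsilon\ge(1+1/b)^{-n}$.*

*(c) If $\mathcal N$ is of type IV, then $\varepsilon\Lambda\ge b^2/(4n^2)$.*

*Proof.* Every $G_j$ is positive semidefinite with trace $\Lambda$. Hence

$$\|G_jv\|^2\le\Lambda\,G_j[v]. \tag{6.3}$$

(a) Perform proper strict eliminations until none is available. This leaves a subspace $\mathcal M\ne\{0\}$ of $\mathcal N$. Call block $i$ *active* if $w_i$ does not vanish identically on $\mathcal M$. At least one block is active.

For each active $i$, there is a unit vector $v\in\mathcal M$ with $v_i\ne0$ and $B_i[v]\ge0$. Otherwise, block $i$ would give a proper strict elimination. By Lemma 2.1, we can choose $b>0$ such that $\|B_iv\|\ge b$ for these finitely many vectors.

Let $m_j$ be $\varepsilon$ plus the total weight given to active blocks in the first $j$ steps. Then $G_j[v]\le m_j$ for every unit vector $v\in\mathcal M$, and $m_n\ge1$. Suppose that step $j$ uses an active block, with its vector $v$. Then $G_j[v]\le G_{j-1}[v]\le m_{j-1}$, and (6.3) gives

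$$a_jb\le\|G_{j-1}v-G_jv\|\le2\sqrt{\Lambda m_{j-1}} .$$

Put $L=1+2\sqrt\Lambda/b$ and $\hat m_j=\min\{m_j,1\}$. At every step, $\hat m_j\le L\sqrt{\hat m_{j-1}}$. By induction, $1=\hat m_n\le L^2\varepsilon^{2^{-n}}$, which proves (a).

(b) Now perform proper eliminations, strict or not, until none is available, and let $\mathcal M\ne\{0\}$ be the result. Call block $i$ active if $B_i[\cdot]$ does not vanish identically on $\mathcal M$. Some block is active, because some $B(s)$ is negative definite on $\mathcal N$.

For a suitable $b>0$, each active block has a unit vector $v\in\mathcal M$ with $B_i[v]\ge b$. Define $m_j$ as before. At an active step, $a_jb\le G_{j-1}[v]\le m_{j-1}$. Hence $1\le m_n\le(1+1/b)^n\varepsilon$.

(c) The restrictions of the forms $B(s)$ to $\mathcal N$ make up a linear space that contains no definite form. By separation, there is $\Gamma\succeq0$ with range in $\mathcal N$, trace $1$, and $\langle\Gamma,B_i\rangle=0$ for all $i$. Thus $\langle\Gamma,G_j\rangle=\varepsilon$ for every $j$, and (6.3) gives $\|G_j\Gamma^{1/2}\|_F^2\le\Lambda\varepsilon$.

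By Lemma 2.1, there is a block $i$ with $b:=\|B_i\Gamma^{1/2}\|_F>0$. Each step on this block satisfies $a_jb\le2\sqrt{\Lambda\varepsilon}$. Summing over these steps gives $b\le2n\sqrt{\Lambda\varepsilon}$.

The smallest of the constants $b$ obtained serves for all applicable parts. □

*Proof of the lower bounds in Theorem 1.1.* Suppose that (S) is achieved with some $\varepsilon$, which we may assume is at most $1$. Taking $w=w^*$ shows that $(2C/t)H+2\varepsilon I$ is S-attainable. Apply Lemmas 6.2 and 6.3 with $n=Kt$, and let $\delta\downarrow0$.

The number $\Lambda$ is bounded independently of $t$. So (a) gives $\varepsilon\ge\exp(-O(2^{Kt}))$, and (b) gives $\varepsilon\ge e^{-O(t)}$. In type IV, (c) gives

$$4\varepsilon\Big(\frac Ct\operatorname{tr}H+\varepsilon l\Big)\ge\frac{b^2}{4K^2t^2},$$

so $t\varepsilon$ is bounded away from zero. Part (a) also gives a positive lower bound for every $t$ and $C$.

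For (U), the same argument applies, and the staircase has all totals equal to $1$. It therefore ends where it starts. Read backwards, it is a staircase for the operators $-B_i$, which also have the properties in Lemma 2.1. Lemma 6.3 then gives the bounds for the reversed type as well. □

## 7 Applications

### 7.1 Two and three blocks

For $K=2$ we have $B_2=-B_1$. If $\langle x_1,y_1\rangle$ is definite on $\mathcal N$, then the type and the reversed type are both I. Otherwise $\mathcal N$ contains a nonzero vector on which both forms vanish, and both types are IV. For example, with invertible $A_1,A_2$, the kernel for Algorithm 5.1 of [9] is given by $\lambda=\beta A_2x_2$. On it, $\langle x_1,y_1\rangle=-\beta\|A_1x_1\|^2$.

With three blocks, all four types occur. Take (1.2) with $A_1=A_2=A_3=I_2$, so that $y_i=\lambda\in\mathbb R^2$. Let $u=(-1,1,0)$, let $u'\in\mathbb R^3$ have zero sum, and put

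$$\|w\|_H^2=\sum_{i=1}^3\big\|x_i-\operatorname{diag}(u_i,u_i')\lambda\big\|^2 .$$

Then $\mathcal N$ is parametrized by $\lambda$, and $\langle x_i,y_i\rangle=u_i\lambda_1^2+u_i'\lambda_2^2$ on it. Since $w_i=0$ forces $\lambda=0$, a strict elimination on $\mathcal N$ requires a negative definite form. This gives the following table.

| $u'$ | Type | Reason | Reversed type |
|---|---|---|---|
| $(-1,1,0)$ | I | form 1 is negative definite | I |
| $(-1,-1,2)$ | I | form 1 is negative definite | II |
| $(0,-1,1)$ | II | eliminate by block 1, then block 2 | II |
| $(1,-2,1)$ | III | no elimination is available; take $s=(3,2,0)$ | II |
| $(1,-1,0)$ | IV | all forms vanish at $\lambda=(1,1)$ | IV |

In the first row, block 2 gives the reversed elimination. In the next three rows, block 3 followed by block 2 does so. The second row shows that (S) can hold without a remainder when (U) cannot.

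### 7.2 The number of essential coordinates

Let $n_-(M)$ denote the number of negative eigenvalues of $M$.

**Lemma 7.1.** *We have $\rho_1=l-\max_sn_-(B(s))$. Moreover, $l-\rho_0$ is the largest dimension of a subspace of type I.*

*Proof.* In types I and II, Proposition 4.1 gives $H+\varepsilon I-B(s)\succeq\eta I$ with $\varepsilon<\eta$. So $B(s)$ is negative definite on $\mathcal N$. Thus the subspaces of types I–III are exactly those on which some $B(s)$ is negative definite. Every subspace is the kernel of some $H$, so Theorem 1.1 gives both claims. □

Replacing $s$ by $-s$ shows that the type is IV exactly when the reversed type is IV. Hence $\rho_1$ is unchanged if it is defined through (U).

*Proof of Theorem 1.2.* (a) Here $B(s)[w]=2\sum_is_i\langle x_i,y_i\rangle$, where $x\in\ker A$ and $y\in\operatorname{range}A^T$ vary independently. So $n_-(B(s))$ is the rank of this bilinear pairing. That rank equals the rank of $(s_1A_1,\dots,s_KA_K)$ on $\ker A$, which is the rank of the stacked matrix minus $\operatorname{rank}A$. Now apply Lemma 7.1.

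(b) Let $r_1(\mathcal I)$ and $r_2(\mathcal I)$ be the dimensions of the projections of $\operatorname{range}A^T$ and $\ker A$ onto the coordinates in $\mathcal I$. Then

$$r_1(\mathcal I)=\operatorname{rank}A_{\mathcal I},\qquad r_2(\mathcal I^c)=K-\operatorname{rank}A-|\mathcal I|+\operatorname{rank}A_{\mathcal I}.$$

Put $d=\min_{\mathcal I}\big(r_1(\mathcal I)+r_2(\mathcal I^c)\big)$, so that the claimed value is $K-d$. Splitting the pairing into its terms in $\mathcal I$ and in $\mathcal I^c$ shows that its rank is at most $d$. Hence $\rho_0\ge\rho_1\ge K-d$.

Both $r_1$ and $r_2$ are matroid rank functions. Edmonds' intersection theorem [8] states that the largest set independent in both matroids has size $d$. Let $\mathcal I_0$ be such a set. Both projections onto the coordinates in $\mathcal I_0$ are surjective. So, for each $i\in\mathcal I_0$, some $w\in\mathcal W$ has $w_i=(1,-1)$ and $w_k=0$ for all other $k\in\mathcal I_0$. These vectors span a $d$-dimensional space, which the blocks in $\mathcal I_0$ strictly eliminate. Thus $\rho_0\le K-d$.

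(c) With $s_i=-i$ we have

$$B(s)[w]=-\sum_{i,k}(s_i-s_k)S_{ik}x_ix_k=\Big(\sum_ix_i\Big)^2-\sum_ix_i^2 .$$

This form is negative definite on $\{\sum_ix_i=0\}$. No $B(s)$ is negative definite on all of $\mathcal W$, because its trace is zero. So $\rho_1=1$.

Now let $\mathcal N$ have type I and dimension $d\ge1$. Each proper strict elimination lowers the dimension by exactly one, since $x_iy_i$ cannot be negative definite on a plane. After $d-1$ such eliminations, by a set $\mathcal I$ of blocks, there remains an $x\ne0$ with $x_{\mathcal I}=0$ and $(Sx)_{\mathcal I}=0$.

The submatrix of $S$ with rows $\mathcal I$ and columns $\mathcal I^c$ is a Cauchy matrix, so it has full rank. Its kernel is nonzero, so $K-(d-1)>d-1$. Hence $d\le\lceil K/2\rceil$ and $\rho_0\ge\lfloor K/2\rfloor$. □

**Remark 7.2.** For the constraint $x_1+\dots+x_K=b$, part (b) gives $K-1$. The metrics of Algorithms 8.1 and 8.2 in [9] have rank $K$ on $\mathcal W$, so one essential vector can be saved and no more. The number $K-1$ is the minimal lifting of [13, 17]. Here it limits the error estimate of every method, including nonlinear and randomized methods with unlimited memory, even when an $o(1/t)$ remainder is allowed. For incidence matrices of graphs, the number $d$ in the proof of (b) is the maximal distance between spanning trees studied by Kishi and Kajitani [11].

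**Remark 7.3.** In the setting of (c), suppose that the initial point has the correct value of the single vector $\sum_ix_i^*$. Then (5.1) recovers the whole solution to accuracy $e^{-\Omega(t)}$ relative to the initial error. No smoothness or strong convexity of the $\theta_i$ is needed.

## 8 Conclusions

For fully coupled problems, we have characterized the seminorms in which a dimension-free estimate of the form (1.4) can be achieved. They are those whose kernels can be removed by strict eliminations for both signs of the coupling forms. Every other seminorm needs a remainder, which is doubly exponentially small, exponentially small, or of the same order as the main term.

Three questions are left open. We have not determined the constants in the exponents. For $n_i>1$ our upper bounds use matrix proximal parameters, and the classification may change if only scalar parameters are allowed. Finally, we do not know whether the rank in Theorem 1.2(b) always suffices for (U) with no remainder.
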